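# Error Bounds for Spherical Subdivision by Nonnegative Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the performance guarantee for the simplex algorithm of Henrich and Obermayer, an active learning method for hemisphere classifiers. In the basis formed by the first queries, all classifiers still under consideration have nonnegative coordinates. The tight bounds on the generalization error then follow from one inequality between scalar products, without any theory of spherical convexity. The tight bounds on the time until the error bound first drops become a statement about unions of sets, and a single example attains both bounds and all values in between. The same inequality shows that each cut is optimal among edge subdivisions and that the method converges exponentially.

**Keywords:** active learning, spherical simplices, generalization error, longest-edge bisection

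## 1. Introduction

A learner which constructs its own queries can control the shape of its version space, the set of classifiers compatible with the labels seen so far. Henrich and Obermayer (2008), cited below as HO, use this freedom to keep the version space a spherical simplex, whose longest edge is halved by each query. Their main result (HO, Proposition 3) expresses the worst-case generalization error through the vertices of this simplex. A companion result (HO, Proposition 4) determines how long the longest edge can keep its initial length. We prove both, under the same numbers.

The printed proof of the main result has only three sentences, because it takes for granted that a simplex attains its diameter at two vertices. On the sphere this can fail. The triangle with vertices

$$\tfrac1{\sqrt2}(1,1,0),\qquad \tfrac1{\sqrt2}(1,-1,0),\qquad \tfrac1{\sqrt2}(-1,0,1)$$

has no edge longer than $2\pi/3$, but its point $(1,0,0)$ lies at distance $3\pi/4$ from the third vertex. We therefore ask: *How little is needed for a complete proof?*

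The missing fact is known for diameters up to $\pi/2$. Lassak and Musielak (2018, Lemma 2.2) obtain it on $S^2$ from lunes and widths. Böröczky and Sagmeister (2018, Lemmas 4.1–4.3) treat all dimensions: they place the set in an open hemisphere by Carathéodory's theorem, prove convexity of balls by central projection, and pass to the convex hull. Closest to our formulation is Orlitzky (2020), who shows that a nonobtuse maximal angle between cones can be found among their generators.

Our proof invokes none of these results and works in coordinates throughout. The geometric step reduces to the one-line Inequality 2, an elementary fact for which we claim no novelty. For the error bound, the gain is thus in what the complete argument requires; it is not shorter than HO's three sentences with their assertion left unproved. For the companion result, we remove the spherical law of cosines and the induction on the dimension, and merge two extremal constructions into one.

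One normalization must be corrected. HO's Proposition 3 is printed without the factor $1/\pi$ of their Proposition 1, and without it the bounds are true but not tight. We prove the stronger version containing this factor.

Section 2 fixes the setting, and Section 3 contains the algorithm and the main proofs. Section 4 carries the bounds over to the other data spaces of HO. Convergence, which HO state without proof, is established in Appendix A.

## 2. A Linear Setup for Active Learning

Let $n\ge1$, and let $S^n\subset\mathbb R^{n+1}$ be the unit sphere with distance $d(x,y)=\arccos\langle x,y\rangle$. A *classifier* $c\in S^n$ gives a point $x$ the label $1$ if $\langle c,x\rangle\ge0$, and the label $0$ otherwise. Queries are answered by an unknown classifier $c^*$. We write $d^G(c,c')$ for the probability that $c$ and $c'$ disagree on a uniformly distributed $x\in S^n$. The *generalization error* of $c$ is $d^G(c,c^*)$.

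The following formula is classical (see, for example, Goemans and Williamson, 1995).

**Proposition 1** *All $c,c'\in S^n$ satisfy $d^G(c,c')=d(c,c')/\pi$.*

**Proof** Project $x$ orthogonally onto a two-dimensional subspace containing $c$ and $c'$. The projection is almost surely nonzero. Its direction determines both labels and is uniform on the unit circle, by rotation invariance. The labels differ on two arcs of length $d(c,c')$, out of a total length of $2\pi$. ■

The *simplex* with linearly independent vertices $v_0,\dots,v_n\in S^n$ is

$$S=\Big\{x\in S^n \;\Big|\; x=\sum_i\alpha_iv_i\ \text{ with all }\alpha_i\ge0\Big\}.$$

Its maximal edge length is $L(S)=\max_{i,j}d(v_i,v_j)$. Its *center of mass* is the normalized sum of the vertices, which belongs to $S$.

## 3. Subdivisions of the Orthant

We first recall the method of HO.

**Definition 2 (Simplex algorithm)**

1. *Query the vectors of an orthonormal basis and reverse those labeled $0$. The resulting vectors $e_0,\dots,e_n$ are the initial vertices.*
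2. *Choose any longest edge $(v_i,v_j)$, and let $m=(v_i+v_j)/\|v_i+v_j\|$.*
3. *Query a unit vector $u$ orthogonal to $m$ and to all $v_l$ with $l\ne i,j$. Reverse $u$ if its label is $0$.*
4. *Of $v_i$ and $v_j$, replace by $m$ the one whose scalar product with $u$ is negative. Return to step 2.*

HO draw the basis at random, stop when $L(S)$ falls below a tolerance, and output the center of mass. Our statements hold for every basis and every stage, so we let the iteration continue indefinitely.

**The effect of one cut.** The following comparison of coefficients also appears in Kelner (2020), for flat simplices. Since $u\neq0$ cannot be orthogonal to all vertices, we have $\langle u,v_i\rangle=-\langle u,v_j\rangle\ne0$. Name the end points so that $\langle u,v_i\rangle>0$. Then $m$ replaces $v_j$, and the vertices remain independent. For $x=\sum_l\alpha_lv_l$,

$$\langle u,x\rangle=(\alpha_i-\alpha_j)\langle u,v_i\rangle,\qquad \alpha_iv_i+\alpha_jv_j=(\alpha_i-\alpha_j)v_i+\alpha_j(v_i+v_j).$$

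Hence the new simplex is the part of the old one where $\langle u,x\rangle\ge0$. If $Q$ is the set of all queries so far, taken after reversal, the current simplex is therefore

$$S=\{x\in S^n\mid \langle q,x\rangle\ge0\text{ for all }q\in Q\}.\tag{1}$$

In particular $c^*\in S$. Conversely, any point of $S$, taken as the true classifier, labels all of $Q$ with $1$ and so admits a run leading to $S$. Interior points even reproduce the labels of the original, unreversed queries. Likewise, either half of a cut is retained for a suitable $c^*$.

Since $e_0,\dots,e_n\in Q$, **all points of $S$ have nonnegative coordinates in the basis $e_0,\dots,e_n$.** This gives the main result.

**Proposition 3** *Let $S$ be the current simplex, with vertices $v_0,\dots,v_n$. Every $c\in S$, and in particular the center of mass, satisfies*

$$d^G(c,c^*)\;\le\;\frac1\pi\max_i d(c,v_i)\;\le\;\frac1\pi\max_{i,j}d(v_i,v_j).$$

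*For each $c\in S$, the first bound is attained by some $c^*\in S$. The second bound is attained by some pair $c,c^*\in S$.*

**Proof** Let $x=\sum_i\alpha_iv_i$ and $y$ lie in $S$. The triangle inequality gives $\sum_i\alpha_i\ge\|x\|=1$, and nonnegative coordinates give $\langle v_i,y\rangle\ge0$. Thus

$$\langle x,y\rangle=\sum_i\alpha_i\langle v_i,y\rangle\ge\min_{i:\,\alpha_i>0}\langle v_i,y\rangle,\quad\text{that is,}\quad d(x,y)\le\max_{i:\,\alpha_i>0}d(v_i,y).\tag{2}$$

By Proposition 1, the choice $(x,y)=(c^*,c)$ gives the first inequality. The choices $(x,y)=(c,v_j)$ give the second. The first bound is attained when $c^*$ is a vertex farthest from $c$, and the second when $c$ and $c^*$ are the ends of a longest edge. ■

The initial maximal edge length is $\pi/2$. To see when it drops, we only need to know which coordinates are nonzero.

**Proposition 4** *Let $k$ be the number of iterations after which $L(S)<\pi/2$ holds for the first time. Then*

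$$n\le k\le\frac{n(n+1)}2,$$

*and every integer in this range occurs for some true classifier and some choice among tied longest edges.*

**Proof** Let $A_i$ be the set of indices of the nonzero coordinates of $v_i$, so that initially $A_i=\{i\}$. An edge $(v_i,v_j)$ has length $\pi/2$ exactly when $A_i\cap A_j=\emptyset$. While disjoint pairs exist, an iteration therefore picks one and performs a move $A_i\leftarrow A_i\cup A_j$. Every sequence of such moves occurs in some run, and $k$ counts the moves until the sets intersect pairwise.

Fewer than $n$ moves leave two of the $n+1$ singletons unchanged, so $k\ge n$. Sets only grow, so no pair is used twice and $k\le n(n+1)/2$.

Now let $0\le r\le n(n-1)/2$. List the pairs $1\le i<j\le n$ by increasing $j$, and perform $A_i\leftarrow A_i\cup A_j$ for the first $r$ of them. Then perform $A_i\leftarrow A_i\cup A_0$ for $i=1,\dots,n$. Each move is allowed, since it adds a still unchanged singleton to a set not yet containing its element. At the end all sets contain $0$, so $k=n+r$. ■

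The cases $r=0$ and $r=n(n-1)/2$ are the two extremal runs of HO.

The abstract of HO also describes the reduction of the bound as optimal, without a formal statement. We prove this for a single step and make no claim about longer horizons. An *edge subdivision* chooses an interior point $p$ of any edge and forms two simplices, each with one end of that edge replaced by $p$. Its *cost* is the larger of their maximal edge lengths. The proof of Proposition 3 applies to both simplices, so the cost is $\pi$ times the worst-case error after the less favorable answer.

**Proposition 5** *Halving a longest edge has minimal cost among all edge subdivisions of $S$.*

**Proof** Let $p$ lie on $(v_i,v_j)$. For $l\ne i,j$, Inequality 2 gives $d(p,v_l)\le\max\{d(v_i,v_l),d(v_j,v_l)\}$. Every uncut edge survives in at least one part. The cost is therefore the greatest length among the uncut edges and the two pieces of the cut edge.

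If the cut edge is not a longest one, the cost is $L(S)$. Otherwise it is at least $\max\{L(S)/2,L'\}$, with equality for the midpoint. Here $L'\le L(S)$ is the second largest edge length, counted with multiplicity, and $L'=0$ if $n=1$. ■

Finally, the error bound tends to zero. The proof is in Appendix A, and none of the other results depends on it.

**Proposition 6** *Let $L_t$ be the maximal edge length after $t$ iterations, and let $k$ be as in Proposition 4. Then $L_t$ is nonincreasing, and*

$$\tan L_{t+n}\le\frac{\sqrt3}2\tan L_t\qquad\text{for all }t\ge k.$$

## 4. Extensions to Other Data Spaces

The data distribution entered only through Proposition 1. Changing that formula gives the error bounds for the other settings of HO.

**Isometries.** An isometry preserves disagreement probabilities when data and classifiers are transported together. Proposition 3 thus holds in the stereographic chart, which omits one point. It also holds in the gnomonic chart, which covers an open half sphere. Indeed, disagreement sets are invariant under $x\mapsto-x$ up to null sets, so conditioning on a half sphere does not change their probability.

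**Products of spheres** (HO, Proposition 7). Consider uniform data on a product of $s$ spheres, and let $c=(c_1,\dots,c_s)$ assign the label $1$ when all its components do. The positive regions of $c$ and $c^*$ each have probability $2^{-s}$. By independence and Proposition 1, their intersection has probability $2^{-s}\prod_j(1-d(c_j,c_j^*)/\pi)$. If the algorithm is run in each factor and $c,c^*\in S_1\times\dots\times S_s$, then

$$d^G(c,c^*)=2^{1-s}\Big(1-\prod_j\Big(1-\frac{d(c_j,c^*_j)}\pi\Big)\Big)\le2^{1-s}\Big(1-\prod_j\Big(1-\frac{L(S_j)}\pi\Big)\Big).$$

Equality holds when each pair $c_j,c_j^*$ forms a longest edge of $S_j$.

**Non-constant densities** (HO, Proposition 9). Suppose the data density is proportional to a positive function $f\le1+\varepsilon$, whose mean over $S^n$ is $\bar f$. Every event then has at most $(1+\varepsilon)/\bar f$ times its uniform probability. Hence every $c\in S$ has error at most

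$$\frac{1+\varepsilon}{\pi\bar f}\,L(S).$$

**Linear classifiers without bias** (HO, Proposition 11). The label of $x\in\mathbb R^{n+1}\setminus\{0\}$ depends only on $x/\|x\|$. HO's assumption of constant fiber mass says that this direction is uniformly distributed. Proposition 3 therefore holds unchanged, including attainability. For an unnormalized data measure, errors and bounds are both multiplied by its total mass.

## 5. Conclusion

The first $n+1$ labels confine the version space to an orthant. There the worst-case error is attained at vertices because scalar products are nonnegative, and edges of full length correspond to disjoint supports. These two observations prove the tight bounds of HO in every dimension. As in the original work, the labels are assumed to be noise-free and generated by a classifier of the given class.

## Appendix A.

We prove Proposition 6. It is a spherical counterpart of the theorem of Kearfott (1978) that $n$ longest-edge bisections reduce the diameter of a Euclidean $n$-simplex to at most $\sqrt3/2$ times its value, and the counting of vertices below is adapted from the Euclidean case. Kelner (2020) applies Kearfott's theorem to a flat variant of the learning algorithm.

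**Proof** Let $S_t$ be the simplex after $t$ iterations. These simplices are nested, and $L_t$ is the diameter of $S_t$ by Inequality 2, applied twice. So $L_t$ is nonincreasing.

Fix $t\ge k$ and put $\rho=\arctan(\frac{\sqrt3}2\tan L_t)$. For $s\ge t$, let $m$ be the midpoint of the edge $(a,b)$ cut in $S_s$, and let $\gamma=\langle a,b\rangle=\cos L_s>0$. Every $x\in S_s$ satisfies

$$\langle m,x\rangle=\frac{\langle a,x\rangle+\langle b,x\rangle}{\|a+b\|}\ge\frac{2\gamma}{\sqrt{2+2\gamma}},$$

and consequently

$$\tan^2d(m,x)\le\frac{1+\gamma}{2\gamma^2}-1=\frac{1+2\gamma}{2+2\gamma}\tan^2L_s\le\frac34\tan^2L_t.$$

Thus a vertex created after time $t$ never lies on an edge longer than $\rho$.

Suppose that $L_{t+n}>\rho$. Then each of the $n$ intervening iterations cut an edge longer than $\rho$, and so discarded a vertex of $S_t$. Only one vertex of $S_t$ remains. But an edge of $S_{t+n}$ longer than $\rho$ needs two of them, a contradiction. ■
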